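# WEAKLY POLYNOMIAL PIVOTING RULES FOR LIPSCHITZ STRONGLY MONOTONE VARIATIONAL INEQUALITIES ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

We study the number of steps needed by direct (active set) methods for the variational inequality $h\in\mathscr K$, $\langle C(h),f-h\rangle\ge0$, $\forall f\in\mathscr K$. Here $\mathscr K\subset\mathbb R^n$ is a nonempty polyhedron with $p$ constraints, and $C:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and strongly monotone, with known constants whose ratio is $\kappa$. The function $C$ may be nonlinear and asymmetric. A step adds one violated constraint to the working set, or removes one with a negative multiplier. The only access to $C$ is through the exact solutions of the resulting systems of equations.

We give a randomized rule that reaches the exact solution in $O(n^3\ln(p+1)\ln(2n\kappa))$ expected steps, for arbitrary real data and without nondegeneracy assumptions. Its auxiliary computations may take exponential time. If the constraint matrix is integral with minors bounded by a known $\Delta$, a deterministic rule takes $O((n+p)n^3\ln(2n\kappa\Delta))$ steps and polynomially many auxiliary linear and convex quadratic programs. For complementarity problems these programs reduce to polynomially many arithmetic operations. A class of random test problems shows that the logarithmic dependence on $p$ cannot be avoided.

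## 1. Introduction.

Let $A$ be a $p\times n$ matrix with rows $a_1^t,\dots,a_p^t$, and let $\mathscr K=\{f\in\mathbb R^n : Af\ge g\}$ be nonempty. An equality constraint is counted as two inequalities. Our subject is the variational inequality

$$h\in\mathscr K,\qquad\langle C(h),f-h\rangle\ge0,\qquad\forall f\in\mathscr K.\tag{1.1}$$

We assume that a symmetric positive definite matrix $G$ and constants $0<\alpha\le\beta$ are known such that, for all $f,f'\in\mathbb R^n$,

$$\langle C(f)-C(f'),f-f'\rangle\ge\alpha\|f-f'\|_G^2,\qquad\|C(f)-C(f')\|_{G^{-1}}\le\beta\|f-f'\|_G,\tag{1.2}$$

where $\|f\|_G^2=\langle f,Gf\rangle$. Then (1.1) has exactly one solution. We put $\kappa=\beta/\alpha$.

When $C(f)=Jf+b$, one can take for $G$ the symmetric part $J_s=LL^t$ of $J$. This gives $\kappa=\|L^{-1}JL^{-t}\|$, a number that measures only the asymmetry. Zanni [25] showed that, with a suitable parameter, the projection method of Dafermos [4] then converges with factor $(1-\kappa^{-2})^{1/2}$.

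Three classes of algorithms for (1.1) are distinguished in [25]: iterative methods, descent methods for a gap function, and the direct methods of Mancino and Stampacchia [16] and Maugeri [18]. Direct methods return the exact solution after finitely many systems of equations, one for each combination of constraints that they examine. Their weakness, as [25] points out, is that this number can be very large. We show that, with a suitable choice of the combinations, it is polynomial in $n$, $\ln p$ and $\ln\kappa$.

We use the simplest form of direct method. A working set $I\subset\{1,\dots,p\}$ is *regular* if the vectors $a_i$, $i\in I$, are linearly independent. In this case the system

$$C(f)=A^tu,\qquad\langle a_i,f\rangle=g_i\quad(i\in I),\qquad u_i=0\quad(i\notin I)\tag{1.3}$$

has a unique solution $(f^I,u^I)$, and we put $s^I=Af^I-g$. A step, or *pivot*, either adds to $I$ an index with $s_i^I<0$ or removes from $I$ an index with $u_i^I<0$.

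The addition of $i$ destroys independence when $a_i=\sum_{j\in I}t_ja_j$. We then call $I'=I\cup\{i\}$ *singular*, solve no system, and define

$$s^{I'}=0,\qquad u^{I'}=e_i-\sum_{j\in I}t_je_j,\tag{1.4}$$

where the $e_j$ are the coordinate vectors of $\mathbb R^p$. The next pivot removes an index with $u_j^{I'}<0$ and restores regularity, as in dual active set methods [10].

The method starts from $I=\emptyset$ and *terminates* when no pivot is possible. The Kuhn-Tucker conditions then hold and $f^I=h$. A *rule* selects the pivots using only $A,g,G,\alpha,\beta$ and the solutions of the systems (1.3) met so far. All computations are exact, and comparisons and square roots count as arithmetic operations.

For complementarity problems, where $\mathscr K=\mathbb R^n_+$, this is the scheme of Murty [19], extended to nonlinear functions in [14]. Murty's rule can take exponentially many pivots even for a symmetric positive definite matrix [5]. The algorithms for unique sink orientations in [22] apply to these problems, and their bounds are exponential. When $C$ is a gradient, randomized methods are subexponential [9],[17], but their analysis needs an objective function. The bounds in [9],[17],[22] do not involve $\kappa$. Short pivot sequences are known to exist for linear problems [7],[8], but they are constructed from a known solution. Recent active set methods for asymmetric problems [1],[2] are designed for affine functions, and [2] reaches nonlinear ones by successive linearization.

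Outside the class of direct methods, the ellipsoid method approximates $h$ by evaluating $C$ at points of its own choice [15]. Exact algorithms whose cost does not depend on the right-hand sides were obtained by Tardos [23] for linear programs, and later for convex quadratic programs [11] and a class of separable convex flow problems [24]. We know of no earlier bound polynomial in $n$, $p$ and $\ln\kappa$ for a direct method on nonlinear problems, even when $C$ is a gradient.

The difficulty is that a direct method cannot choose the points at which it sees $C$. In Section 2 we prove that $2n$ pivots nevertheless produce a cutting plane through any prescribed primal-dual feasible point. It follows that the residual is reduced by a factor $\theta$ in $O(n^2\ln(2n\kappa/\theta))$ pivots.

In Section 3 we pass to exact termination. For every problem satisfying (1.2), a randomized rule needs

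$$O\big(n^3\ln(p+1)\ln(2n\kappa)\big)\tag{1.5}$$

pivots in expectation. This bounds the number of systems (1.3), while the bookkeeping of the rule may take exponential time. When $G$ is the identity and $A$ is integral with a known bound on its minors, we also give a deterministic rule with polynomially many auxiliary problems.

In Section 4 we specialize the second rule to complementarity problems, and we construct test problems with $\kappa=3$ on which every rule needs $\Omega(n\ln(p/n))$ pivots on average. Whether $\kappa$ can be removed from (1.5) is not settled here.

## 2. On the convergence rate of the direct method.

We begin with the change of variables used in [25]. Write $G=LL^t$ and $y=L^tf$, and replace $C$ and $A$ by $\beta^{-1}L^{-1}C(L^{-t}y)$ and $AL^{-t}$. The slacks of a regular set are unchanged and its multipliers are divided by $\beta$, so the possible pivots are the same. We may therefore assume, in the Euclidean norm,

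$$\langle C(f)-C(f'),f-f'\rangle\ge\kappa^{-1}\|f-f'\|^2,\qquad\|C(f)-C(f')\|\le\|f-f'\|.\tag{2.1}$$

Let $c^*=C(h)$ and $z^*=(h,c^*)$. For a regular set $I$, put

$$c^I=A^tu^I=C(f^I),\qquad z^I=(f^I,c^I),\qquad d_I=\|f^I-h\|,\qquad r_I=\|f^I-P(f^I-c^I)\|,$$

where $P$ is the orthogonal projection onto $\mathscr K$. A rule can compute the residual $r_I$. Part (i) of the next lemma is the standard error bound [20].

**Lemma 2.1.** *Let $I$ be regular.*

(i) *We have $r_I\le3d_I$ and $d_I\le2\kappa r_I$.*

(ii) *If $z=(f,c)\in\mathbb R^{2n}$ satisfies $\langle c^I-c,f^I-f\rangle\le0$, then $r_I\le6\kappa\|z-z^*\|$.*

*Proof.* The first inequality follows from $h=P(h-c^*)$ and the nonexpansiveness of $P$. Let $v=P(f^I-c^I)$ and $x=f^I-v$. Adding $\langle c^I-x,h-v\rangle\ge0$ and $\langle c^*,v-h\rangle\ge0$, we get

$$d_I^2/\kappa\le\langle c^I-c^*,f^I-h\rangle\le\langle c^I-c^*,x\rangle+\langle x,f^I-h\rangle\le2d_Ir_I.$$

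This proves (i). For (ii), let $\delta=\|z-z^*\|$. The hypothesis gives

$$d_I^2/\kappa\le d_I\big(\|f-h\|+\|c-c^*\|\big)+\|f-h\|\,\|c-c^*\|\le\sqrt2\,d_I\delta+\delta^2/2.$$

If $d_I\ge\delta$, the last member is at most $2d_I\delta$. Hence $d_I\le2\kappa\delta$ in every case, and (i) applies. □

For $w=(s,u)$ and $w'=(s',u')$ in $\mathbb R^p\times\mathbb R^p$ we use the symmetric bilinear form

$$[w,w']=\langle s,u'\rangle+\langle u,s'\rangle,$$

and we write $w^I=(s^I,u^I)$. Take any $f\in\mathbb R^n$ and $u\in\mathbb R^p$, and let $w=(Af-g,u)$ and $c=A^tu$. Since $\langle s^I,u^I\rangle=0$, expanding $\langle u^I-u,A(f^I-f)\rangle$ gives

$$[w^I,w]=\langle u,Af-g\rangle-\langle c^I-c,f^I-f\rangle\qquad(I\text{ regular}).\tag{2.2}$$

For a singular set $I'=I\cup\{i\}$ we have $A^tu^{I'}=0$. Thus $\langle u^{I'},Af-g\rangle$ does not depend on $f$, and its value at $f^I$ shows that

$$[w^{I'},w]=s_i^I<0\qquad(I'\text{ singular}).\tag{2.3}$$

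Taking $f\in\mathscr K$, we see that $u^{I'}$ has a negative component, so the method cannot terminate at a singular set.

The form vanishes on the vectors of two singular sets. By (2.2), (2.3) and monotonicity, any two working sets therefore satisfy

$$[w^I,w^{I'}]\le0.\tag{2.4}$$

Let $\mathscr Z=\mathscr K\times\{A^tu:u\ge0\}$. For $z=(f,c)\in\mathscr Z$, linear programming duality gives

$$\gamma(z):=\max_{v\in\mathscr K}\langle c,f-v\rangle=\min\{\langle u,Af-g\rangle:u\ge0,\ A^tu=c\}.\tag{2.5}$$

Both extrema are attained, and the minimum is attained at a vector whose support is regular. With each regular set $I$ we associate the function

$$\psi_I(z)=\gamma(z)-\langle c^I-c,f^I-f\rangle=\langle c^I,f-f^I\rangle+\max_{v\in\mathscr K}\langle c,f^I-v\rangle.\tag{2.6}$$

The second expression shows that $\psi_I$ is convex on $\mathscr Z$. The term $\langle c,f\rangle$ cancels here as it does in Fitzpatrick's representation of monotone operators [6]. The Kuhn-Tucker conditions give $z^*\in\mathscr Z$ and $\gamma(z^*)=0$, so

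$$\psi_I(z^*)\le-d_I^2/\kappa.\tag{2.7}$$

Thus a set with $\psi_I(z)\ge0$ either yields $h$ or separates $z$ from $z^*$. The next theorem finds such a set by pivoting.

**Theorem 2.1.** *Let $z\in\mathscr Z$. Starting from any regular set, a deterministic rule reaches in at most $2n$ pivots a regular set $I$ with $\psi_I(z)\ge0$.*

*Proof.* Write $z=(f,c)$. Choose a minimizer $u$ in (2.5) with at most $n$ nonzero components, and put $w=(Af-g,u)\ge0$. The rule keeps a vector $\omega=(\sigma,\mu)$ and a set $U$ of indices. Initially $\omega=w$, and $U$ is the union of the current working set and the support of $u$. Hence $|U|\le2n$.

As long as the current vector $w^I$ has a negative component with index in $U$, we do the following.

a) Find the largest $t\ge0$ such that $\sigma_i+ts_i^I\ge0$ and $\mu_i+tu_i^I\ge0$ for all $i\in U$. Replace $\omega$ by $\omega+tw^I$.

b) Choose an index $i\in U$ that limits $t$. Either $s_i^I<0$ and now $\sigma_i=0$, or $u_i^I<0$ and now $\mu_i=0$.

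c) Pivot on $i$ and remove $i$ from $U$.

The procedure stops after at most $2n$ pivots. We claim that it preserves the conditions

$$\sigma_i,\mu_i\ge0\quad(i\in U),\qquad\sigma_i=0\quad(i\in I\setminus U),\qquad\mu_i=0\quad(i\notin I\cup U).\tag{2.8}$$

They hold initially. Operation a) preserves the first by the choice of $t$. It preserves the other two because $s_i^I=0$ for $i\in I$ and $u_i^I=0$ for $i\notin I$. By b), the index that leaves $U$ satisfies the condition required of it after the pivot.

Let $I$ be the last working set, and consider

$$[w^I,\omega]=\sum_{i\in I}u_i^I\sigma_i+\sum_{i\notin I}s_i^I\mu_i.$$

The terms with $i\notin U$ vanish by (2.8). Those with $i\in U$ are nonnegative, by (2.8) and the stopping condition. On the other hand, $\omega=w+\sum_jt_jw^{I_j}$, where $t_j\ge0$ and the $I_j$ are the sets visited. From (2.4) we obtain

$$0\le[w^I,\omega]=[w^I,w]+\sum_jt_j[w^I,w^{I_j}]\le[w^I,w].$$

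By (2.3) the set $I$ is regular, and by (2.2) and the choice of $u$ we have $\psi_I(z)=[w^I,w]\ge0$. □

**Remark 2.1.** Apart from the solvability of (1.3), this proof uses only the monotonicity of $C$. Ratio tests against a reference point occur in [8], where that point is a known solution. Here the reference point is arbitrary, and (2.4) carries the final inequality back to it.

Theorem 2.1 allows us to run the method of centres of gravity in $\mathscr Z$. We use Grünbaum's theorem [13]: a halfspace whose boundary passes through the centre of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

**Theorem 2.2.** *Assume (2.1). Let $I_0$ be regular with $r_{I_0}>0$, and let $0<\theta<1$. Starting from $I_0$, a deterministic rule reaches a regular set $I$ with $r_I\le\theta r_{I_0}$ in at most*

$$10\,n^2\ln\big(648\,n\kappa^3/\theta^2\big)$$

*pivots.*

*Proof.* Put $R=2\kappa r_{I_0}$ and $\varepsilon=\theta^2/(648n\kappa^3)$, and define

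$$\mathscr D=\{z\in\mathscr Z:\|z-z^{I_0}\|_\infty\le R,\ \psi_{I_0}(z)\le0\},\qquad\mathscr D_\varepsilon=z^*+\varepsilon(\mathscr D-z^*).\tag{2.9}$$

The polytope $\mathscr D$ is known to the rule. It contains $z^*$ by Lemma 2.1 and (2.7), so $\mathscr D_\varepsilon\subset\mathscr D$. We first show that, for every regular $I$,

$$r_I>\theta r_{I_0}\quad\Longrightarrow\quad\psi_I<0\ \text{ on }\mathscr D_\varepsilon.\tag{2.10}$$

Let $z=(f,c)\in\mathscr D$. The inequality $\psi_{I_0}(z)\le0$ gives $\gamma(z)\le nR^2$. Moreover, $\|f-h\|$ and $\|c-c^*\|$ are at most $2\sqrt nR$. Hence

$$\psi_I(z)\le nR^2+(d_I+2\sqrt nR)^2\le2d_I^2+9nR^2.$$

Suppose that $\psi_I(z^*+\varepsilon(z-z^*))\ge0$. By convexity and (2.7),

$$(1-\varepsilon)d_I^2/\kappa\le\varepsilon(2d_I^2+9nR^2).$$

Since $\varepsilon\le1/(6\kappa)$, this implies $d_I^2\le18\varepsilon n\kappa R^2$. Then

$$r_I^2\le9d_I^2\le648\,\varepsilon n\kappa^3r_{I_0}^2=\theta^2r_{I_0}^2,$$

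which proves (2.10).

Let $m\le2n$ be the dimension of $\mathscr D$. Volumes and centres of gravity are taken in its affine hull. Starting from $\mathscr D^0=\mathscr D$, apply Theorem 2.1 to the centre of gravity $\bar z=(\bar f,\bar c)$ of $\mathscr D^k$. Stop if the resulting set $I$ has $r_I\le\theta r_{I_0}$. If $m=0$, this happens at once by (2.10).

Otherwise, let $v$ minimize $\langle\bar c,\cdot\rangle$ on $\mathscr K$. By (2.6), the vector $q=(c^I,f^I-v)$ is a subgradient of $\psi_I$ at $\bar z$. Therefore

$$\langle q,z-\bar z\rangle\le\psi_I(z)-\psi_I(\bar z)<0,\qquad\forall z\in\mathscr D_\varepsilon.\tag{2.11}$$

In particular, $\langle q,\cdot\rangle$ is not constant on $\mathscr D$. Put

$$\mathscr D^{k+1}=\{z\in\mathscr D^k:\langle q,z-\bar z\rangle\le0\}$$

and continue from the working set $I$.

Every $\mathscr D^k$ contains $\mathscr D_\varepsilon$. After $k$ cuts we thus have $\varepsilon^m\le(1-1/e)^k$, whence $k\le4.4\,n\ln(1/\varepsilon)$. Since $\ln(1/\varepsilon)>6$, Theorem 2.1 is applied at most $5n\ln(1/\varepsilon)$ times. □

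The volume ratio in this proof does not depend on the shape of $\mathscr D$. For this reason no condition number of the constraints appears in the bound.

Centres of gravity are expensive to compute. They can be avoided at the price of a factor $n$.

**Theorem 2.3.** *The set $I$ of Theorem 2.2 can also be reached with $O(n^3\ln(2n\kappa/\theta))$ pivots. The auxiliary work then consists of $O(n^2\ln(2n\kappa/\theta))$ linear or convex quadratic programs with $O(n+p)$ variables and constraints, and a number of arithmetic operations polynomial in $n$, $p$ and $\ln(\kappa/\theta)$.*

*Proof.* By (2.2) and (2.5), $\mathscr D$ is the set of points $(f,A^tu)$ such that

$$Af\ge g,\qquad u\ge0,\qquad\|(f,A^tu)-z^{I_0}\|_\infty\le R,\qquad[w^{I_0},(Af-g,u)]\le0.$$

Hence linear optimization over $\mathscr D$ and projection onto $\mathscr D$ are programs of the stated size.

We first choose coordinates by a construction of Betke and Henk [3]. Starting with an empty list, repeat the following $2n$ times. Take a vector $b\ne0$ orthogonal to the list, and maximize and minimize $\langle b,\cdot\rangle$ on $\mathscr D$. If the two values agree, append $b$ to the list. Otherwise append the difference $y$ between a maximizer and a minimizer.

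The listed vectors are independent, and each is orthogonal or parallel to the affine hull of $\mathscr D$. So the second case occurs exactly $m$ times, for pairs $(b^1,y^1),\dots,(b^m,y^m)$. The case $m=0$ was treated above. For $m\ge1$, use on the affine hull the coordinates

$$t_j(z)=\frac{\langle b^j,z\rangle-\min_{\mathscr D}\langle b^j,\cdot\rangle}{\langle b^j,y^j\rangle},\qquad j=1,\dots,m.$$

In these coordinates $\mathscr D\subset[0,1]^m$, and the vectors $y^j$ form a triangular matrix with unit diagonal. The average of the $m$ segments joining the minimizers to the maximizers is a parallelotope of volume $m^{-m}$ contained in $\mathscr D$. The ball circumscribed about the cube has volume at most $m^{m/2}$.

Start the ellipsoid method from this ball. If the centre is outside $\mathscr D$, its projection onto $\mathscr D$ supplies a cut. If it is inside, apply Theorem 2.1, and then either stop or use the cut (2.11). Half of an ellipsoid is contained in an ellipsoid, computable in $O(m^2)$ operations, whose volume is at most $\exp(-1/(2m+2))$ times that of the first [12]. All our ellipsoids contain $\mathscr D_\varepsilon$, so the number of cuts is at most

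$$(2m+2)\,m\ln(m^{3/2}/\varepsilon)=O\big(n^2\ln(2n\kappa/\theta)\big).$$

Each cut requires at most $2n$ pivots and a bounded number of auxiliary programs. □

## 3. On the exact termination of the method.

Linear convergence alone does not bound the number of pivots, because a working set can have a residual that is positive and arbitrarily small. We now show that only a few applications of Theorem 2.2 or 2.3 are needed to reach $r_I=0$.

In a degenerate problem, $r_I=0$ gives $f^I=h$ but need not give $u^I\ge0$. The following lemma, which adapts the argument of [8], deals with this case.

**Lemma 3.1.** *From a regular set $I$ with $f^I=h$, a deterministic rule terminates in at most $3n$ pivots, after solving one linear program.*

*Proof.* The point $z^*$ is now known. Let $s^*=Ah-g$, and obtain from (2.5) a vector $u^*$ with at most $n$ nonzero components such that

$$u^*\ge0,\qquad A^tu^*=c^*,\qquad\langle u^*,s^*\rangle=0.\tag{3.1}$$

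Whenever there is an index with $u_i^I<0<s_i^*$ or $s_i^I<0<u_i^*$, pivot on it. If there is none, then $[w^I,(s^*,u^*)]\ge0$. By (2.3), (2.2) and strong monotonicity, $I$ is regular and $f^I=h$.

In the latter case the method terminates if $u^I\ge0$. Otherwise replace $u^*$ by $(1-t)u^*+tu^I$, with the largest $t\in[0,1)$ that keeps it nonnegative. This preserves (3.1). Remove from $I$ an index with $u_i^I<0$ at which the new $u^*$ vanishes, and continue.

Every removed index has $u_i^*=0$, and this component stays zero while $i\notin I$. Such an index is never added again. Thus only indices in the initial support of $u^*$ are added, each at most once. There are at most $n$ additions and $2n$ removals. □

With a regular set $T$ we associate the polyhedron

$$\mathscr Q_T=\Big\{(f,c):f\in\mathscr K,\ \langle a_i,f\rangle=g_i\ (i\in T),\ c=\sum_{i\in T}u_ia_i,\ u_i\ge0\Big\},$$

which does not depend on $C$. Let $N$ be the number of regular sets for which $\mathscr Q_T$ is nonempty. Then $N\le\min\{2^p,(p+1)^n\}$, and at least one $\mathscr Q_T$ contains $z^*$. We search for it by the familiar random sampling procedure for finding a minimum.

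**Theorem 3.1.** *Let $\mathscr K$ be any nonempty polyhedron, and let $C$ satisfy (1.2) with known $G,\alpha,\beta$. There is a randomized rule that always terminates, and whose expected number of pivots is*

$$O\big(n^2\ln(2n\kappa)\,(1+\ln N)\big).$$

*In particular, (1.5) holds. The implied constant is absolute.*

*Proof.* Assume (2.1), and put $\theta=1/(40\kappa^2)$. The rule keeps a family $\mathscr F$, which initially consists of the $N$ sets above. It repeats the following phase, and passes to Lemma 3.1 as soon as it meets a regular set with zero residual.

a) Choose $T\in\mathscr F$ uniformly at random.

b) As long as an index in the symmetric difference of $I$ and $T$ admits a pivot, perform that pivot.

c) Apply Theorem 2.2 to the current set, with factor $\theta$.

d) For the resulting set $I$, delete from $\mathscr F$ every $T'$ with $\operatorname{dist}(z^I,\mathscr Q_{T'})>3\kappa r_I$.

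Write $\delta_T=\operatorname{dist}(z^*,\mathscr Q_T)$. Each pivot in b) reduces the symmetric difference, so there are at most $2n$ of them. Let $I$ be the set reached in b). Take $(f,c)\in\mathscr Q_T$, with $c=A^tu$ and $u\ge0$ supported on $T$. Then

$$[w^I,(Af-g,u)]=\sum_{i\in I\setminus T}u_i^I(Af-g)_i+\sum_{i\in T\setminus I}s_i^Iu_i\ge0.$$

By (2.3) the set $I$ is regular, and by (2.2) we have $\langle c^I-c,f^I-f\rangle\le0$. Lemma 2.1(ii), applied to the point of $\mathscr Q_T$ nearest to $z^*$, gives $r_I\le6\kappa\delta_T$. In particular, the phase is the last one if $\delta_T=0$.

After c) we have $r_I\le6\kappa\theta\delta_T$. Since $\|z^I-z^*\|\le\sqrt2\,d_I\le3\kappa r_I$, operation d) never deletes a set with $\delta_{T'}=0$. Every surviving set satisfies

$$\delta_{T'}\le6\kappa r_I\le36\kappa^2\theta\,\delta_T<\delta_T.$$

Order the $k$ members of $\mathscr F$ by nondecreasing distance $\delta_T$. If the $j$-th is chosen, then either the phases end or at most $j-1$ members survive. Let $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$. By induction, the expected number of remaining phases is at most

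$$1+\frac1k\sum_{j=0}^{k-1}H_j=H_k.$$

Thus there are at most $N$ phases, and at most $1+\ln N$ in expectation. Each takes $O(n^2\ln(2n\kappa))$ pivots. □

The family $\mathscr F$ may be exponentially large. For an integral constraint matrix it is not needed, because the residuals can then pass through only a few orders of magnitude. The counting at the end of the next proof is a variant of a lemma of Goemans, reported in [21].

**Theorem 3.2.** *Let (1.2) hold with $G$ equal to the identity and known $\alpha,\beta$. Let $A$ be integral, with all minors bounded in absolute value by a known integer $\Delta\ge1$, and let $g$ be any real vector for which $\mathscr K\ne\emptyset$. There is a deterministic rule that terminates in*

$$O\big((n+p)\,n^3\ln(2n\kappa\Delta)\big)$$

*pivots. It uses $O((n+p)n^2\ln(2n\kappa\Delta))$ auxiliary programs of the kind in Theorem 2.3, and a number of further arithmetic operations polynomial in $n$, $p$ and $\ln(\kappa\Delta)$.*

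*Proof.* The normalization (2.1) does not change $A$. Apply Theorem 2.3 repeatedly with

$$\theta=\frac1{108\,\kappa^2n^3\Delta^3}$$

until the residual is zero, and then apply Lemma 3.1. It suffices to prove that there are at most $p+2n$ applications.

Let $I$ be regular, and let $A_I$ be the corresponding matrix of rows. Choose $|I|$ columns of $A_I$ forming a nonsingular matrix $D$, with $\det D=1$ if $I$ is empty. Call the other columns free. Cramer's rule gives a basis of the kernel of $A_I$ consisting of integer vectors $b^j$, one for each free column $j$. They satisfy $\|b^j\|_\infty\le\Delta$ and $b^j_j=\det D$, and their other free components vanish. With $s^*=Ah-g$, let $\tau_I$ be the largest of the numbers

$$s_i^*\quad(i\in I),\qquad|\langle b^j,c^*\rangle|\quad(j\text{ free}).\tag{3.2}$$

We have $s_i^*=\langle a_i,h-f^I\rangle$ for $i\in I$, and $\langle b^j,c^*\rangle=\langle b^j,c^*-c^I\rangle$. Therefore

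$$\tau_I\le\sqrt n\,\Delta\,d_I\le2\kappa\sqrt n\,\Delta\,r_I.\tag{3.3}$$

For the converse, let $x$ vanish on the free columns and satisfy $\langle a_i,x\rangle=-s_i^*$ for $i\in I$. Cramer's rule gives $\|x\|\le n^{3/2}\Delta\tau_I$. Let $y_j=-\langle b^j,c^*\rangle/\det D$ for free $j$, and $y_j=0$ otherwise, so that $\|y\|\le\sqrt n\,\tau_I$. The vector $c^*+y$ is orthogonal to the kernel of $A_I$, and $f^I-h-x$ belongs to that kernel. Hence $\langle c^I-c^*-y,f^I-h-x\rangle=0$, and Lemma 2.1(ii) yields

$$r_I\le9\kappa n^{3/2}\Delta\,\tau_I.\tag{3.4}$$

Put $Q=6n\Delta$, and consider the sets from which the successive applications start. By (3.3), (3.4) and the choice of $\theta$, their values $\tau_I$ are positive, and each is at most $1/Q$ times the preceding one. At most $p$ of these values are components of $s^*$.

Suppose that $k=2n+1$ of them are of the second kind in (3.2). After changes of sign, we obtain integer vectors $v^1,\dots,v^k$ with

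$$\|v^j\|_\infty\le\Delta,\qquad0<\langle v^{j+1},c^*\rangle\le\langle v^j,c^*\rangle/Q.$$

The $Q^k$ sums $\sum_jt_jv^j$, with $t_j\in\{0,\dots,Q-1\}$, are distinct, because

$$(Q-1)\sum_{j>i}\langle v^j,c^*\rangle<\langle v^i,c^*\rangle\qquad\text{for every }i.$$

They lie in a cube containing at most $(2kQ\Delta)^n\le Q^{2n}$ integer points, which is a contradiction. Thus at most $2n$ values are of the second kind. □

**Remark 3.1.** Neither theorem requires strict complementarity, uniqueness of the multipliers or an interior point of $\mathscr K$. One can take $\Delta=1$ for the flow polyhedron of a single-commodity network, and for products of simplices such as the feasible set of Dafermos' example in [25].

## 4. Examples.

### 4.1. *Complementarity problems*

Let $\mathscr K=\mathbb R^n_+$, so that (1.1) becomes

$$h\ge0,\qquad C(h)\ge0,\qquad\langle h,C(h)\rangle=0.\tag{4.1}$$

Every working set is regular, and (1.3) requires $f_i=0$ for $i\in I$ and $C_i(f)=0$ for $i\notin I$. A pivot exchanges the two equations at one index where a sign condition fails.

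**Corollary 4.1.** *Let $C$ satisfy (1.2) with $G$ equal to the identity and known $\alpha,\beta$. A deterministic rule solves (4.1) exactly in $O(n^4\ln(2n\kappa))$ pivots. Apart from the systems (1.3), it uses $O(n^5\ln(2n\kappa))$ arithmetic operations.*

*Proof.* Apply Theorem 3.2 with $p=n$ and $\Delta=1$. In this case

$$\mathscr Z=\mathbb R^{2n}_+,\qquad\psi_I(f,c)=\langle c^I,f\rangle+\langle f^I,c\rangle,\qquad r_I=\|\min(f^I,c^I)\|,$$

and (2.5) is solved by $v=0$ and $u=c$. The set $\mathscr D$ is a box cut by one linear inequality. A violated inequality therefore separates an outside point from it, and linear optimization over it is a continuous knapsack problem, solved by sorting.

In each of the at most $3n$ applications of Theorem 2.3, the choice of coordinates costs $O(n^3)$ operations. Each of the $O(n^2\ln(2n\kappa))$ cuts costs $O(n^2)$ operations, including the ratio tests. □

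### 4.2. *Test problems*

The next family shows that the factor $\ln N$ in Theorem 3.1 is necessary, even for smooth and well conditioned functions. Let $n$ be even and $k\ge1$.

i) *Construction of $\mathscr K$*

Take a rooted tree of depth $k$ in which every internal node has four children. With each node $v$ we associate a closed disc $D_v\subset\mathbb R^2$ of radius $R_v$, whose centre $h_v$ lies on the unit circle. The root has radius $1/2$.

The children of $v$ receive distinct centres within distance $R_v/16$ of $h_v$. Their radii are chosen so small that:

a) their discs are disjoint;

b) their discs lie in the disc with centre $h_v$ and radius $R_v/2$;

c) no line meets three of their discs.

Condition c) can be met because three distinct points of a circle are never collinear.

Let $\mathscr K_0$ be defined by the constraints $\langle h_\ell,f\rangle\le1$, one for each leaf $\ell$. We take $\mathscr K=\mathscr K_0^{\,n/2}$. Then $p=4^kn/2$ and $N\le(4^k+1)^n$.

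ii) *Construction of $C$*

For each node $v$, fix a smooth function $\chi_v$ that equals one on the disc with centre $h_v$ and radius $R_v/2$, vanishes outside $D_v$, and satisfies $\|\nabla\chi_v\|\le4/R_v$. For a leaf $\ell$, with path $v_0,\dots,v_k=\ell$ from the root, put

$$C_\ell(f)=f-2h_{v_0}-2\sum_{j=0}^{k-1}\chi_{v_j}(f)\,(h_{v_{j+1}}-h_{v_j}).\tag{4.2}$$

At each point at most one of the gradients $\nabla\chi_{v_j}$ is nonzero. The Jacobian of $C_\ell$ thus differs from the identity by at most $1/2$ in norm, and (1.2) holds in the Euclidean norm with $\alpha=1/2$ and $\beta=3/2$. Since $C_\ell(h_\ell)=-h_\ell$, the solution on $\mathscr K_0$ is $h_\ell$. Only the constraint $\ell$ is active there.

We choose $n/2$ leaves independently and uniformly, and let $C$ act on each of the $n/2$ planes by the corresponding function (4.2).

**Theorem 4.1.** *On these problems, for which $\kappa=3$, every deterministic or randomized rule needs on average at least*

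$$\frac{nk}4=\frac n4\log_4\frac{2p}n$$

*pivots to terminate.*

*Proof.* We give the rule additional information, by disclosing in each plane an initial part of the chosen path. At first only the roots are disclosed. By (4.2), the nodes $v_0,\dots,v_j$ determine $C_\ell$ outside $D_{v_j}$.

A pivot changes the working set in one plane only, and (1.3) splits over the planes. A singular set gives no new information on $C$. Neither does an empty working set in that plane, whose solution is always $2h_{v_0}$.

In the remaining case, choose one constraint of the new working set in that plane. The solution lies on its boundary line. Disclose further nodes as long as the last disclosed node is not a leaf and its disc meets this line. Afterwards $C_\ell$ is known on the line, and so the solution of (1.3) is determined by the disclosed nodes.

Conditionally on the past, each newly disclosed node is uniform among four children. By c), its disc meets the line with probability at most $1/2$. A pivot therefore discloses at most two nodes in conditional expectation.

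At termination, the working set in each plane consists of its leaf $\ell$ alone. The boundary line of that constraint passes through $h_\ell$ and meets every disc of the path. Hence all $nk/2$ nodes below the roots have been disclosed, and $nk/2$ is at most twice the expected number of pivots. □
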